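# Staged Subsampling Gives Submodular Maximization Constant Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the solution of a monotone submodular maximization problem must change when one candidate is removed. With a budget of $k$ elements, greedy selection and its usual randomized variants can replace $\Omega(k)$ of them. McMeel and Yoshida (2020) asked whether any constant-factor algorithm does better. We show that the dependence on $k$ can be removed entirely. A polynomial-time algorithm attains a constant approximation ratio, and deleting any one candidate changes $O(1)$ selected elements in expectation. With $O(k\varepsilon^{-1}\log(1/\varepsilon))$ elements, it recovers a $1-\varepsilon$ fraction of the optimum at sensitivity $O(\log(1/\varepsilon))$. The algorithm subsamples candidates in stages and averages their marginal values over the logarithm of the subsampling rate. Under this average, the perturbations of all stages telescope. For fractionally subadditive objectives, by contrast, every constant ratio requires sensitivity $\Omega(k)$.

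**Keywords:** stability, sensitivity, submodular maximization, subsampling, subset selection.

## 1 Introduction

Sensor placement, document summarization and informative feature selection are commonly posed as maximizing a monotone submodular function $f$ over sets of at most $k$ candidates (Krause and Guestrin, 2005; Lin and Bilmes, 2011). In these tasks the selected set is installed, displayed or interpreted, so it should change little when a candidate becomes unavailable. Informally, the sensitivity of a selection rule $\mathcal A$ on a candidate set $V$ is
$$
\max_{e\in V}\ \mathbb E\,\big|\mathcal A(V)\,\triangle\,\mathcal A(V\setminus\{e\})\big| .
$$
It never exceeds $2k$. Definition 1 gives the formal version.

Greedy selection attains the ratio $1-1/e$ (Nemhauser et al., 1978), but one early change can redirect all its later choices. McMeel and Yoshida (2020) proved that greedy, randomized greedy and broad classes of sequential rules have sensitivity $\Omega(k)$. They asked whether a constant-factor algorithm can have a nontrivial sensitivity bound. We consider the strongest form of their question:

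> *Can a constant-factor algorithm have sensitivity bounded by an absolute constant?*

The answer is yes. Our contributions are as follows.

1. For objectives with bounded marginal values, we give a staged subsampling procedure whose fractional output moves by at most $6$ in $\ell_1$ when a candidate is deleted. The bound does not depend on the number of stages (Theorem 1).

2. For arbitrary monotone submodular objectives, we obtain a polynomial-time $1/100$-approximation with sensitivity $O(1)$. This order of sensitivity is optimal. With $O(k\varepsilon^{-1}\log(1/\varepsilon))$ elements, the same method attains a $1-\varepsilon$ fraction of the optimum at sensitivity $O(\log(1/\varepsilon))$ (Theorem 2 and Proposition 5).

3. We show that submodularity cannot be relaxed to fractional subadditivity. For that class, every constant ratio forces sensitivity $\Omega(k)$, whatever the running time (Theorem 3).

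Section 2 defines sensitivity and reduces the problem to fractional solutions. Section 3 treats bounded marginals, and Section 4 removes that assumption. All proofs are in the appendix.

### 1.1 Related Works

**Sensitivity.** Average and worst-case sensitivity were introduced for graph algorithms by Varma and Yoshida (2021) and Yoshida and Zhou (2021). A constant bound is known for the random-order greedy maximal independent set (Censor-Hillel et al., 2016). The closest work to ours is McMeel and Yoshida (2020). Their positive result requires $k=\Omega(|V|)$, and its bound is linear in $k$ at any fixed positive curvature. We know of no earlier constant-factor algorithm for general monotone submodular functions with sensitivity independent of $k$ and $|V|$.

Recent lower bounds concern more demanding targets. Yoshida and Zhang (2026) prove an $\Omega(k)$ bound for $(1-\varepsilon)$-approximate maximum coverage when $\varepsilon$ is small and $k<1/(2\varepsilon)$. Fleming et al. (2026) prove a polynomial bound for approximate set cover.

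**Consistency.** Consistent algorithms make few changes to a maintained solution after each update. For insertions, the best ratio with constant recourse is $2/3$ (Dütting et al., 2025), or $2-\sqrt2$ with polynomially many queries (Fu et al., 2026). Dütting et al. (2026) also allow deletions. These algorithms remember their previous solutions, so they do not bound the distance between two runs started from scratch.

**Subsampling.** Our procedure uses a continuous extension, as in continuous greedy (Calinescu et al., 2011). It alternates sampling with filtering, as in parallel algorithms (Kumar et al., 2013; Balkanski and Singer, 2018). Marginals averaged over subsampling rates appear in non-oblivious local search (Filmus and Ward, 2014), with different weights and for the purpose of improving the ratio.

Ma and Sun (2026) analyze feature deletion under recursive subsampling by splitting each step's discrepancy into an inherited part and a new part. The proof of Theorem 1 begins with a split of this kind. Their bound multiplies one inflation factor per step, whereas we control the new parts of all stages by a single integral.

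## 2 Basic Concepts

### 2.1 Sensitivity

Let $V$ be a set of $n$ candidates and let $k\ge1$. For $f:2^V\to\mathbb R_{\ge0}$, write $f(j\mid S)=f(S\cup\{j\})-f(S)$ and $f(j)=f(\{j\})$. The function is *monotone submodular* if $f(j\mid S)$ is nonnegative and nonincreasing in $S$. We assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ only makes approximation harder. Algorithms access $f$ through a value oracle. Put $\mathrm{OPT}=\max_{|S|\le k}f(S)$, and let $f^{-e}$ be the restriction of $f$ to $V\setminus\{e\}$.

**Definition 1** (McMeel and Yoshida, 2020). A randomized algorithm $\mathcal A$ has *sensitivity* at most $\kappa$ if, for every $f$ and every $e\in V$, the outputs $\mathcal A(f)$ and $\mathcal A(f^{-e})$ can be coupled so that
$$
\mathbb E\,|\mathcal A(f)\,\triangle\,\mathcal A(f^{-e})|\le\kappa .
$$

In our upper bounds, the coupling simply gives both runs the same random seed.

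### 2.2 Why Ask for a Constant?

A constant is the smallest possible order. If only one candidate has value, an $\alpha$-approximation selects it with probability at least $\alpha$, so its sensitivity is at least $\alpha$.

A constant bound under a shared seed also has direct uses. Two parties whose candidate lists differ in $d$ entries select sets that differ in $O(d)$ elements in expectation, without exchanging their lists. Along any fixed sequence of insertions and deletions, rerunning the algorithm makes $O(1)$ expected changes per update. The solution depends only on the seed and the current candidates.

### 2.3 Subsampling and Rounding

Throughout, $\|x\|$ is the $\ell_1$ norm, which we call the *mass* of $x\in\mathbb R^V_{\ge0}$. The vector $x_A$ equals $x$ on $A$ and is zero elsewhere. Vectors on $V\setminus\{e\}$ are extended by zero.

Let $W(x)$ contain each $j$ independently with probability $1-e^{-x_j}$, and put $F(x)=\mathbb E f(W(x))$. Differentiating gives
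$$
\partial_jF(x)=\mathbb E f(j\mid W(x))=e^{-x_j}\,\mathbb E f(j\mid W(x)\setminus\{j\}). \tag{1}
$$
Hence $\nabla F$ is nonnegative and nonincreasing in every coordinate. In particular, $F(\lambda x)\ge\lambda F(x)$ for $\lambda\in[0,1]$. For a set function $g$, we write $G$ for the same extension.

For a positive integer $m$ and a vector $y\ge0$ with $\|y\|\le m$, define $\mathrm{Round}(y,m)$ as follows. Set $p_j=y_j/m$ and give the remaining probability to a dummy symbol $\bot$. Using independent standard exponentials $E_{i,j}$, pick $\arg\min_jE_{i,j}/p_j$ for each $i=1,\dots,m$. Return the set of picks other than $\bot$. This is a standard form of correlated sampling (see Kleinberg and Tardos, 2002).

**Proposition 1** (Rounding). *The set $\mathrm{Round}(y,m)$ has at most $m$ elements and expected value at least $F(y)$. With shared exponentials,*
$$
\mathbb E\,|\mathrm{Round}(y,m)\,\triangle\,\mathrm{Round}(\tilde y,m)|\le4\|y-\tilde y\| .
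$$

It therefore suffices to find a good fractional solution that is stable in $\ell_1$.

## 3 Sensitivity under Bounded Marginals

### 3.1 Basic Settings

In this section $g$ is monotone submodular, with $g(\emptyset)=0$ and $g(j)\le1$ for all $j$. Fix the constants
$$
T=\tfrac38,\qquad \beta=e^{-T}\in(\tfrac23,\,0.69),\qquad K=\frac{30}{\ln5}<18.7 .
$$
Each candidate has a speed at which its subsampling intensity grows. Time is divided into geometrically growing stages. After each stage, candidates whose average marginal was small are slowed down permanently.

> **Algorithm 1: Staged subsampling.** The inputs are $g$ and an integer $r\ge1$.
>
> Put $t_s=T\,5^{s-r}$ for $s=0,\dots,r$. Set $v^1_j=\mathbf 1\{g(j)\ge2/3\}$, and let $x(t)=tv^1$ on $[0,t_0]$.
>
> For $s=1,\dots,r$:
> 1. On $[t_{s-1},t_s]$, set $x(t)=x(t_{s-1})+(t-t_{s-1})v^s$.
> 2. For each $j$, compute $\displaystyle a_j^s=\frac1{\ln5}\int_{t_{s-1}}^{t_s}\partial_jG(x(t))\,\frac{dt}t$.
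> 3. For each $j$, set $v_j^{s+1}=v_j^s\min\{1,\tfrac32a_j^s\}$.
>
> Return $x=x(T)\in[0,T]^V$.

A *perturbed run* uses the same $g$ and $r$ but starts from an arbitrary $\tilde v^1\in[0,1]^V$. In step 3 it uses a nonnegative number $\tilde a_j^s+\eta_j^s$, where $\tilde a_j^s$ is the average along its own path and $\eta_j^s$ is an error. Deleting $e$ is the perturbation that sets $\tilde v^1_e=0$ and changes nothing else.

### 3.2 Sensitivity Analysis

**Theorem 1.** *Suppose $5^r\ge n$. The output $x$ of Algorithm 1 has the following properties.*

*(i) Stability. The output $\tilde x$ of any perturbed run satisfies*
$$
\|x-\tilde x\|\le6\|v^1-\tilde v^1\|+9\sum_{s,j}|\eta_j^s| .
$$
*In particular, deleting one candidate moves $x$ by at most $6$.*

*(ii) Efficiency. For every $A\subseteq V$, $G(x_A)\ge\|x_A\|/K$.*

*(iii) Saturation. If $x_j<T$, then $\partial_jG(x)\le2/3$. For every $j$, $\partial_jG(x)\le\beta$.*

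Parts (ii) and (iii) are fractional versions of the guarantees of threshold greedy. All selected mass earns value, and no candidate retains a large marginal.

Part (i) is the main point. There are about $\log n$ stages, so losing a constant factor in each would give a bound polynomial in $n$. The weight $dt/t$ prevents this loss. If the speed of $j$ differs by at most $\Delta_j$ between two runs, then its intensity at time $t$ differs by at most $t\Delta_j$, and the factor $t$ cancels against the weight. The remaining effect on the other candidates is charged to the decrease in the marginal of $j$. That decrease is at most one over the *whole* run. Each unit of discrepancy thus creates at most $3/(2\ln5)<1$ further units in total.

## 4 Scale-free Sensitivity

We now let $f$ be any monotone submodular function. Two difficulties arise. One candidate may be worth as much as $k$ others together. Also, the usual threshold $\mathrm{OPT}/k$ can change by an arbitrary factor after one deletion. Sections 4.1 and 4.2 address these in turn.

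### 4.1 Truncating General Objectives

For $\tau>0$, define
$$
g_\tau(S)=\min_{A\subseteq S}\Big\{\frac{f(A)}\tau+|S\setminus A|\Big\}. \tag{2}
$$
This is the rank function of the polymatroid of $f/\tau$ intersected with the unit cube, so it is monotone submodular (Edmonds, 1970). It satisfies $g_\tau(S)\le\min\{|S|,f(S)/\tau\}$. It also commutes with deletion, because $g_\tau(S)$ involves only subsets of $S$.

Fix $r\ge1$ with $5^r\ge n$. For $\ell\in\mathbb Z$, let $x^\ell$ be the output of Algorithm 1 on $g_{2^\ell}$. By Theorem 1, a deletion moves each $x^\ell$ by at most $6$, however valuable the deleted candidate is. Truncation may discard most of the optimum, but the output remains good for the original function.

**Proposition 2** (Value at one scale). *For every $\ell\in\mathbb Z$, $A\subseteq V$ and integer $q\ge1$,*
$$
F(x_A^\ell)\ge\frac{2^\ell\|x_A^\ell\|}K,\qquad F(qx^\ell)\ge(1-\beta^q)\,\mathrm{OPT}-\beta k\,2^\ell .
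$$

### 4.2 Choosing the Scale

Call a family of nonnegative vectors indexed by $\ell\in\mathbb Z$ *admissible* if it is zero for all large $\ell$ and constant for all small $\ell$. We give that constant value the index $-\infty$.

The family $(x^\ell)$ is admissible. If $2^\ell>\frac32f(V)$, then $v^1=0$. Now let $V_+=\{j:f(j)>0\}$. If $n2^\ell\le f(j)$ for all $j\in V_+$, then $g_{2^\ell}(S)=|S\cap V_+|$. No candidate in $V_+$ is ever slowed down, since $\beta>2/3$, and so $x^\ell=T\mathbf 1_{V_+}$.

We select the scale at which the mass first crosses a random level. Given a mass budget $B$, draw $\theta$ uniformly from $[0.9B,B]$ and set
$$
L=\max\{\ell:\|x^\ell\|\ge\theta\},\qquad y^+=x^{L+1},\qquad y^-=x^L\min\{1,B/\|x^L\|\}. \tag{3}
$$
If there is no such $\ell$, set $L=-\infty$, $2^L=0$ and $y^\pm=x^{-\infty}$. Both vectors have mass at most $B$.

The index $L$ need not be stable, since the mass may grow slowly over many scales. The next result shows that consecutive solutions must then be close on average.

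**Proposition 3** (Variation across scales). *There is an absolute constant $C_1$ such that, if $\|x^\ell\|\le B$ for all $\ell\ge\ell_0$, then*
$$
\sum_{\ell\ge\ell_0}\|x^\ell-x^{\ell+1}\|\le C_1B .
$$

The proof compares the vectors $x^\ell$ with a nested chain of sets. This bound makes the selected vectors stable even when $L$ is not.

**Proposition 4** (Stable scale selection). *Let $(\tilde x^\ell)$ be any admissible family with $\|x^\ell-\tilde x^\ell\|\le\delta$ for all $\ell$. Define $\tilde y^\pm$ from it by (3), using the same $\theta$. Then*
$$
\mathbb E_\theta\|y^\pm-\tilde y^\pm\|\le C_2\delta,\qquad C_2=42+10C_1 .
$$

### 4.3 The Selection Algorithm

> **Algorithm 2: Stable selection.** The inputs are $f$, $k$ and, in version (b), $\varepsilon\in(0,1/2]$. If $V$ is empty, return $\emptyset$.
>
> Draw $U$ uniformly from $[0,1)$, set $r=1+\lfloor\log_5n+U\rfloor$, and form the family $(x^\ell)$.
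>
> **(a) Exact budget.** Apply (3) with $B=k$. Take $y=y^+$ with probability $1/30$ and $y=y^-$ otherwise. Return $\mathrm{Round}(y,k)$.
>
> **(b) Enlarged budget.** Apply (3) with $B=\lceil60k/\varepsilon\rceil$, and put $q=\lceil3\ln(4/\varepsilon)\rceil$. Return $\mathrm{Round}(qy^++y^-,(q+1)B)$.

**Theorem 2.** *For every monotone submodular $f$ and every $k\ge1$, the output $S$ of Algorithm 2 satisfies the following.*

*(a) In the exact-budget version, $|S|\le k$ and $\mathbb Ef(S)\ge\mathrm{OPT}/100$. The sensitivity is $O(1)$.*

*(b) In the enlarged-budget version, $|S|=O(k\varepsilon^{-1}\log(1/\varepsilon))$ and $\mathbb Ef(S)\ge(1-\varepsilon)\mathrm{OPT}$. The sensitivity is $O(\log(1/\varepsilon))$.*

*All implied constants are absolute, and both sensitivity bounds hold under a shared seed.*

The theorem makes no assumption on curvature, on the ratio $n/k$, or on the range of values. It also covers the deletion of a candidate that carries almost all of the optimum. In part (b), $\mathrm{OPT}$ is still the optimum for budget $k$.

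### 4.4 Finite Sampling

So far the averages $a_j^s$ have been exact. Each is the mean of a random variable in $[0,1]$: draw $\ln t$ uniformly from $[\ln t_{s-1},\ln t_s]$ and evaluate $g(j\mid W(x(t)))$. Theorem 1(i) also controls the errors made by estimating these means.

**Proposition 5** (Polynomial time). *Suppose $f$ is integer valued. With empirical means in place of the averages $a_j^s$, Algorithm 2 can be run with a number of oracle calls and real arithmetic operations polynomial in $n$, $k$, $\log(2+f(V))$ and, in version (b), $1/\varepsilon$. All conclusions of Theorem 2 continue to hold.*

### 4.5 Beyond Submodularity

A function is *fractionally subadditive*, or XOS, if it is a maximum of additive functions with nonnegative weights. This class contains all monotone submodular functions with $f(\emptyset)=0$.

**Theorem 3.** *For every $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. Any algorithm that returns at most $k$ elements, with expected value at least $\alpha\,\mathrm{OPT}$ on every XOS function, has sensitivity at least $c_\alpha k$.*

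Thus, at any fixed ratio $\alpha\le1/100$, the optimal sensitivity is $\Theta(1)$ for monotone submodular objectives and $\Theta(k)$ for XOS objectives.

## 5 Conclusion

Monotone submodular maximization under a cardinality constraint admits a polynomial-time constant-factor algorithm with constant sensitivity. Averaging marginals over the logarithm of the subsampling rate keeps perturbations from compounding. Truncation and a variation bound across scales extend this to arbitrary objectives.

The order of the sensitivity is optimal, but we have not optimized the constants, and the one in Theorem 2 is large. We do not determine the best ratio attainable with exactly $k$ elements and constant sensitivity. The extension to matroid constraints is also left open.

# Appendix

## S.1 Proof of the Rounding Bound

**Proof of Proposition 1.** The picks are independent with law $p$. Let $\varphi(i)$ be the expected value of the set formed by $i$ such picks. By submodularity, the increments of $\varphi$ are nonincreasing. A Poisson number $N$ of picks, with mean $m$, produces a set distributed as $W(y)$. Jensen's inequality gives $F(y)=\mathbb E\varphi(N)\le\varphi(m)$.

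Now consider one pick under two laws $p$ and $\tilde p$. If $p_j,\tilde p_j>0$, both picks equal $j$ with probability
$$
\Big(\sum_h\max\{p_h/p_j,\ \tilde p_h/\tilde p_j\}\Big)^{-1}\ge\frac{\min\{p_j,\tilde p_j\}}{\sum_h\max\{p_h,\tilde p_h\}} .
$$
Write $d=\|p-\tilde p\|/2$. Summing over $j$, the picks agree with probability at least $(1-d)/(1+d)\ge1-2d$. Including the dummy coordinate, $2d\le2\|y-\tilde y\|/m$. There are $m$ picks, and each disagreement adds at most two elements to the symmetric difference. ∎

## S.2 Proofs of Results in Section 3

**Proof of Theorem 1(i).** Define
$$
\Delta_j=\max_{1\le s\le r}|v_j^s-\tilde v_j^s|,\qquad u_j^s=\min\{v_j^s,\tilde v_j^s\}.
$$
Let $u(t)=u^s$ on $(t_{s-1},t_s]$ and $u(t)=u^1$ on $[0,t_0]$. Put $z(t)=\int_0^tu$. Both $x(t)$ and $\tilde x(t)$ lie coordinatewise between $z(t)$ and $z(t)+t\Delta$. Since $\nabla G$ is nonincreasing,
$$
|\partial_jG(x(t))-\partial_jG(\tilde x(t))|\le\partial_jG(z(t))-\partial_jG(z(t)+t\Delta). \tag{S.1}
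$$

*Splitting each stage.* For $v,\tilde v,\sigma,\tilde\sigma\in[0,1]$ we have $|v\sigma-\tilde v\tilde\sigma|\le|v-\tilde v|+\min\{v,\tilde v\}|\sigma-\tilde\sigma|$. The map $a\mapsto\min\{1,\frac32a\}$ is $\frac32$-Lipschitz. Therefore
$$
|v_j^{s+1}-\tilde v_j^{s+1}|\le|v_j^s-\tilde v_j^s|+\tfrac32u_j^s|a_j^s-\tilde a_j^s|+\tfrac32|\eta_j^s| .
$$
Iterate over $s$, sum over $j$, and apply (S.1). This gives
$$
\|\Delta\|\le\|v^1-\tilde v^1\|+\frac32\sum_{s,j}|\eta_j^s|+\frac3{2\ln5}\int_{t_0}^T\Phi(t)\,\frac{dt}t, \tag{S.2}
$$
where
$$
\Phi(t)=\big\langle u(t),\ \nabla G(z(t))-\nabla G(z(t)+t\Delta)\big\rangle .
$$

*Summing over all stages.* Let
$$
D(t)=G(z(t)+t\Delta)-G(z(t))=\int_0^t\langle\Delta,\nabla G(z(t)+w\Delta)\rangle\,dw .
$$
The partial derivatives of $G$ are nonincreasing and lie in $[0,1]$, so
$$
0\le\langle\Delta,\nabla G(z(t)+t\Delta)\rangle\le\frac{D(t)}t\le\|\Delta\| . \tag{S.3}
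$$
The function $D$ is continuous and piecewise smooth. Away from the stage boundaries, the chain rule gives
$$
D'(t)=\langle\Delta,\nabla G(z(t)+t\Delta)\rangle-\Phi(t).
$$
By (S.3),
$$
\frac{\Phi(t)}t\le\frac{D(t)}{t^2}-\frac{D'(t)}t=-\frac d{dt}\Big(\frac{D(t)}t\Big).
$$
Integrating and using (S.3) again,
$$
\int_{t_0}^T\Phi(t)\,\frac{dt}t\le\frac{D(t_0)}{t_0}-\frac{D(T)}T\le\|\Delta\| .
$$

Since $3/(2\ln5)<0.933$, inequality (S.2) now yields
$$
0.067\,\|\Delta\|\le\|v^1-\tilde v^1\|+\tfrac32\sum_{s,j}|\eta_j^s| .
$$
Finally, $\|x-\tilde x\|\le T\|\Delta\|$ and $T/0.067<6$. ∎

**Proof of Theorem 1(ii).** Put $c_j=\int_0^Tx_j'(t)\,\partial_jG(x(t))\,dt$. Because $x_A(t)\le x(t)$,
$$
G(x_A)=\sum_{j\in A}\int_0^Tx_j'(t)\,\partial_jG(x_A(t))\,dt\ge\sum_{j\in A}c_j .
$$
It remains to show that $x_j\le Kc_j$. For $1\le s<r$, the mass that $j$ receives in stage $s+1$ is
$$
20\,t_{s-1}v_j^{s+1}\le30\,t_{s-1}v_j^sa_j^s\le K\int_{t_{s-1}}^{t_s}v_j^s\,\partial_jG(x(t))\,dt .
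$$
The remaining mass is $5t_0v_j^1$, received on $[0,t_1]$. Suppose $v_j^1=1$. For $t\le t_0$, the set $W(x(t))$ is empty with probability at least $e^{-nt_0}\ge\beta$. Hence $\partial_jG(x(t))\ge\frac23\beta>\frac49$, and
$$
5t_0v_j^1\le\frac{45}4\int_0^{t_0}v_j^1\,\partial_jG(x(t))\,dt .
$$
The intervals used are disjoint apart from endpoints, and $45/4<K$. Summing proves the claim. ∎

**Proof of Theorem 1(iii).** If $x_j<T$, then either $g(j)<2/3$ or $a_j^s<2/3$ for some $s$. Both quantities are upper bounds on $\partial_jG(x(T))$, because the marginal is nonincreasing along the path. If $x_j=T$, then (1) gives $\partial_jG(x)\le e^{-T}=\beta$. ∎

## S.3 Proofs of Results in Section 4

### S.3.1 A Useful Lemma

**Lemma S.1.** *Let $j\notin S$, and let $A$ attain the minimum in (2) for $S\cup\{j\}$. If $j\notin A$, then $g_\tau(j\mid S)=1$. Moreover, for all $S$ and $j$,*
$$
g_\tau(j\mid S)\ge\min\{1,f(j\mid S)/\tau\}.
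$$

**Proof.** Use $A\setminus\{j\}$ as a candidate in (2) for $S$. If $j\notin A$, this gives $g_\tau(j\mid S)\ge1$, and equality holds because $g_\tau(j)\le1$. If $j\in A$, it gives $g_\tau(j\mid S)\ge f(j\mid A\setminus\{j\})/\tau\ge f(j\mid S)/\tau$. For $j\in S$, both sides of the displayed inequality are zero. ∎

### S.3.2 Proof of the Value Bounds

**Proof of Proposition 2.** Put $\tau=2^\ell$. The first inequality follows from Theorem 1(ii) and $f\ge\tau g_\tau$.

For the second, let $W$ be the union of independent copies $W_1,\dots,W_q$ of $W(x^\ell)$, so that $\mathbb Ef(W)=F(qx^\ell)$. Let $O$ be an optimal set and put $O'=\{j\in O:f(j\mid W)<\tau\}$. By Lemma S.1 and Theorem 1(iii),
$$
\Pr\big(f(j\mid W_i)\ge\tau\big)\le\mathbb E\,g_\tau(j\mid W_i)\le\beta .
$$
Since $f(j\mid W)\le\min_if(j\mid W_i)$, each $j\in O$ belongs to $O'$ with probability at least $1-\beta^q$.

Order $O$ arbitrarily, and let $w_j$ be the marginal of $j$ over its predecessors. These weights sum to $\mathrm{OPT}$, and submodularity gives $f(O')\ge\sum_{j\in O'}w_j$. Thus $\mathbb Ef(O')\ge(1-\beta^q)\mathrm{OPT}$. On the other hand, Lemma S.1 gives
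$$
f(O')\le f(W)+\sum_{j\in O'}\min\{\tau,f(j\mid W_1)\}\le f(W)+\tau\sum_{j\in O}g_\tau(j\mid W_1).
$$
The last term has expectation at most $\beta k\tau$. ∎

### S.3.3 Proof of the Variation Bound

**Proof of Proposition 3.** Write $\tau_\ell=2^\ell$ and $\tau_*=2^{\ell_0}$.

*Step 1: a small set of valuable candidates.* Call a set *rich* if each of its subsets $J$ satisfies $f(J)\ge\tau_*|J|$. Let $I$ be an inclusion-maximal rich set. By (2), $g_{\tau_*}(I)=|I|$. For $W=W(x^{\ell_0})$, Theorem 1(iii) gives
$$
|I|\le\mathbb E\,g_{\tau_*}(W)+\sum_{j\in I}\mathbb E\,g_{\tau_*}(j\mid W)\le B+\beta|I| .
$$
Hence $|I|\le4B$.

We claim that
$$
f(O)\le\tau_*(|I|+|O|)\qquad\text{for all }O\subseteq V\setminus I. \tag{S.4}
$$
By maximality, each $j\in O$ belongs to a set $J_j\subseteq I\cup\{j\}$ with $f(J_j)<\tau_*|J_j|$. Take the union of these sets one at a time. Suppose the current union $Y$ satisfies $f(Y)\le\tau_*|Y|$, and let $J_j$ be the next set. Then $Y\cap J_j\subseteq I$, so richness gives
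$$
f(Y\cup J_j)\le f(Y)+f(J_j)-f(Y\cap J_j)\le\tau_*|Y\cup J_j| .
$$
The final union contains $O$ and lies in $I\cup O$. This proves (S.4).

*Step 2: a nested chain.* Set $A_{\ell_0-1}=\emptyset$. For $\ell\ge\ell_0$, let $A_\ell$ minimize $f(A)-2\tau_\ell|A|$ over $A_{\ell-1}\subseteq A\subseteq I$. The sets $H_\ell=I\setminus A_\ell$ decrease with $\ell$. Comparing $A_\ell$ with $A_\ell\cup J$ gives
$$
f(J)\ge f(A_\ell\cup J)-f(A_\ell)\ge2\tau_\ell|J|\qquad\text{for all }J\subseteq H_\ell. \tag{S.5}
$$
Comparing $A_\ell$ with $A_{\ell-1}$ gives $f(A_\ell)-f(A_{\ell-1})\le2\tau_\ell|A_\ell\setminus A_{\ell-1}|$. Therefore
$$
\sum_{\ell\ge\ell_0}\frac{f(A_\ell)}{\tau_\ell}\le\sum_{i\ge\ell_0}2|A_i\setminus A_{i-1}|\sum_{\ell\ge i}2^{i-\ell}\le4|I|\le16B. \tag{S.6}
$$

*Step 3: little mass lies outside the chain.* Let $\nu_\ell$ be the mass of $x^\ell$ outside $H_\ell$, and now let $W=W(x^\ell)$. We have $W\setminus H_\ell\subseteq A_\ell\cup(W\setminus I)$ and $\mathbb E|W|\le B$. Proposition 2 and (S.4) give
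$$
\frac{\tau_\ell\nu_\ell}K\le\mathbb Ef(W\setminus H_\ell)\le f(A_\ell)+5B\tau_* .
$$
Divide by $\tau_\ell$ and sum using (S.6):
$$
\sum_{\ell\ge\ell_0}\nu_\ell\le26KB. \tag{S.7}
$$

*Step 4: little mass is missing inside the chain.* Fix $\ell$ and abbreviate $H=H_\ell$, $\tau=\tau_\ell$ and $g=g_\tau$. Let $A$ attain the minimum in (2) for $W\cup H$. Comparison with the empty set gives $f(A)\le\tau|A|$. By (S.5),
$$
2\tau|A\cap H|\le f(A\cap H)\le f(A)\le\tau|A| ,
$$
so $|A\cap H|\le|A\setminus H|\le|W\setminus H|$.

For $j\in H\setminus A$, Lemma S.1 gives $g(j\mid(W\cup H)\setminus\{j\})=1$. By submodularity, $g(j\mid W\setminus\{j\})=1$ as well. Consequently,
$$
\sum_{j\in H}\big(1-g(j\mid W\setminus\{j\})\big)\le|W\setminus H| , \tag{S.8}
$$
and every summand is nonnegative. If $x_j^\ell<T$, then (1) and Theorem 1(iii) give
$$
\mathbb E\,g(j\mid W\setminus\{j\})\le\tfrac23e^T<0.97 .
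$$
Taking expectations in (S.8), at most $\nu_\ell/0.03$ elements of $H$ have $x_j^\ell<T$. Hence
$$
\|x^\ell-T\mathbf 1_{H_\ell}\|\le\nu_\ell+\frac{T\nu_\ell}{0.03}\le14\nu_\ell .
$$

The sets $H_\ell$ are nested in $I$. The triangle inequality and (S.7) therefore give
$$
\sum_{\ell\ge\ell_0}\|x^\ell-x^{\ell+1}\|\le T|I|+28\sum_{\ell\ge\ell_0}\nu_\ell\le(2+728K)B .
$$
This proves the proposition with $C_1=2+728K$. ∎

### S.3.4 Proof of Stable Scale Selection

**Proof of Proposition 4.** Let $\Pi(x)=x\min\{1,B/\|x\|\}$, with $\Pi(0)=0$. This map is $2$-Lipschitz. To see this, suppose $\|x\|\ge\|x'\|$, with scaling factors $c\le c'$. Then $c'\|x'\|\le c\|x\|$, so
$$
\|cx-c'x'\|\le c\|x-x'\|+(c'-c)\|x'\|\le2\|x-x'\| .
$$

Put $w^\ell=\Pi(x^\ell)$. Then $y^-=w^L$ and $y^+=w^{L+1}$, and the same holds for the second family with its index $\tilde L$. At a cost of $2\delta$, it suffices to bound $\mathbb E\|w^{L+i}-w^{\tilde L+i}\|$ for $i\in\{0,1\}$.

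Let $\ell_1$ be the largest index with $\|x^{\ell_1}\|\ge B$, or $-\infty$ if there is none. For $\ell>\ell_1$ we have $w^\ell=x^\ell$. Proposition 3 gives
$$
\sum_{\ell\ge\ell_1}\|w^\ell-w^{\ell+1}\|\le(2+C_1)B. \tag{S.9}
$$
When $\ell_1=-\infty$, this follows by letting $\ell_0\to-\infty$.

The event $\theta>B-\delta$ has probability at most $10\delta/B$. The distance is always at most $2B$, so this event contributes at most $20\delta$. Outside it, both $L$ and $\tilde L$ are at least $\ell_1$, and
$$
\|w^{L+i}-w^{\tilde L+i}\|\le\sum_{\ell>\ell_1}\big|\mathbf 1\{L\ge\ell\}-\mathbf 1\{\tilde L\ge\ell\}\big|\;\|w^{\ell+i}-w^{\ell+i-1}\| .
$$

Now $L\ge\ell$ holds exactly when $\theta\le\max_{h\ge\ell}\|x^h\|$. This maximum differs by at most $\delta$ between the two families. Each pair of indicators thus differs with probability at most $10\delta/B$. By (S.9), the sum has expectation at most $10(2+C_1)\delta$. The three contributions add up to $(42+10C_1)\delta$. ∎

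### S.3.5 Proof of the Main Theorem

**Proof of Theorem 2.** The size bounds follow from Proposition 1 and $\|y^\pm\|\le B$.

*Value.* Condition on $U$ and $\theta$, and put $\tau=2^L$. Proposition 2 and $F(\lambda x)\ge\lambda F(x)$ give, for every integer $q\ge1$,
$$
F(qy^+)\ge(1-\beta^q)\mathrm{OPT}-1.38\,k\tau,\qquad F(y^-)\ge\frac{0.9B\tau}K\ge0.048\,B\tau. \tag{S.10}
$$
If $L=-\infty$, these hold with $\tau=0$, by letting $\ell\to-\infty$ in Proposition 2.

In version (a), take $q=1$ and $B=k$. Proposition 1 gives
$$
\mathbb E[f(S)\mid U,\theta]\ge\frac{0.31\,\mathrm{OPT}-1.38\,k\tau}{30}+\frac{29\cdot0.048\,k\tau}{30}\ge0.0103\,\mathrm{OPT}. \tag{S.11}
$$

In version (b), $\beta^q\le\varepsilon/4$, and $F(qy^++y^-)$ is at least each bound in (S.10). If $2.88\,k\tau\ge\varepsilon\,\mathrm{OPT}$, the second bound is at least $\mathrm{OPT}$. Otherwise $1.38\,k\tau\le\varepsilon\,\mathrm{OPT}/2$, and we use the first. In both cases,
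$$
\mathbb E[f(S)\mid U,\theta]\ge(1-3\varepsilon/4)\,\mathrm{OPT}. \tag{S.12}
$$

*Sensitivity.* The case $n=1$ is immediate, so let $n\ge2$. Run the algorithm on $f$ and $f^{-e}$ with the same $U$, $\theta$, coin and exponentials. The two values of $r$ differ with probability at most $\log_5\frac n{n-1}\le\frac1{n-1}$. The outputs differ in at most $n$ elements, so this event contributes at most $2$.

When the values of $r$ agree, Theorem 1(i) shows that the two families are within $\delta=6$ at every scale. Proposition 4 gives $\mathbb E_\theta\|y^\pm-\tilde y^\pm\|\le6C_2$. By Proposition 1, the sensitivity is at most $2+24C_2$ in version (a), and at most $2+24(q+1)C_2$ in version (b). ∎

### S.3.6 Proof of the Finite-Sampling Bound

**Proof of Proposition 5.** For integer-valued $f$, Section 4.2 gives $x^\ell$ explicitly when $2^\ell\le1/n$ or $2^\ell>\frac32f(V)$. This leaves $N=O(\log(2+nf(V)))$ scales. Evaluating (2) is a submodular minimization, which takes polynomially many oracle calls and operations (Iwata et al., 2001).

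At each of these scales, estimate every $a_j^s$ from $M$ fresh samples along the computed path. Conditional on the past, each estimate has expected absolute error at most $M^{-1/2}$. The computed family $(\hat x^\ell)$ is admissible, and Theorem 1(i) gives
$$
\mathbb E\max_\ell\|x^\ell-\hat x^\ell\|\le9Nn(2+\log_5n)\,M^{-1/2}.
$$

Let $S$ and $\hat S$ be the exact and computed outputs under the same $U$, $\theta$, coin and exponentials. The estimation samples are independent of the last three. Propositions 1 and 4 give
$$
\mathbb E|S\triangle\hat S|\le36(q+1)C_2Nn(2+\log_5n)\,M^{-1/2},
$$
where we put $q=0$ in version (a). A polynomial choice of $M$ makes this at most $10^{-4}$ in version (a) and at most $\varepsilon/4$ in version (b).

By the triangle inequality, the sensitivity increases by less than one. Every singleton has value at most $\mathrm{OPT}$, so $f(\hat S)\ge f(S)-|S\triangle\hat S|\,\mathrm{OPT}$. The slack in (S.11) and (S.12) absorbs this loss. ∎

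### S.3.7 Proof of the Lower Bound

**Proof of Theorem 3.** Put $a=\alpha/2$ and $d=\lceil2/a\rceil$. Choose an integer $Q$ with $Q^{a^2/4}>2d^2$.

*The instances.* Two independent uniform words in $[Q]^k$ agree in more than $a^2k/4$ positions with probability at most $2^kQ^{-a^2k/4}$. By a union bound, there is a map $c:[d]^k\to[Q]^k$ whose values at distinct arguments agree in at most $a^2k/4$ positions. On the ground set $[k]\times[d]\times[Q]$, define
$$
O_\zeta=\{(i,\zeta_i,c_i(\zeta)):i\in[k]\},\qquad f(S)=\max_{\zeta\in[d]^k}|S\cap O_\zeta| .
$$
This function and all its restrictions are XOS. For $\xi\in[d]^k$, let $V_\xi=\{(i,\xi_i,w):i\in[k],\,w\in[Q]\}$. The optimum on $V_\xi$ is $k$. Let $S_\xi$ be the output on $V_\xi$ of an $\alpha$-approximation with sensitivity $\kappa$.

*A Lipschitz statistic.* Put $h_\zeta(S)=\max\{0,|S\cap O_\zeta|/k-a\}$. If $|S|\le k$, at most $2/a$ of these numbers are positive. Otherwise, take $m=\lceil2/a\rceil$ of the corresponding sets. Since $2\le ma\le2.5$, inclusion–exclusion would give $|S|\ge mak-m^2a^2k/8>k$. It follows that, for sets of size at most $k$,
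$$
\sum_\zeta|h_\zeta(S)-h_\zeta(S')|\le\frac4{ak}\,|S\triangle S'| . \tag{S.13}
$$

Let $p_\zeta(\xi)=\mathbb E\,h_\zeta(S_\xi)$. The approximation guarantee gives $\sum_\zeta p_\zeta(\xi)\ge\alpha-a=a$. Also, $p_\zeta(\xi)=0$ unless $\xi$ and $\zeta$ agree in more than $ak$ positions.

*Resampling one coordinate.* Draw $\xi$ uniformly, and obtain $\xi^{(i)}$ by resampling its $i$th coordinate. Since $\xi^{(i)}$ is independent of $\xi_i$,
$$
\mathbb E|p_\zeta(\xi)-p_\zeta(\xi^{(i)})|\ge\mathbb E\big[(p_\zeta(\xi)-p_\zeta(\xi^{(i)}))\mathbf 1\{\xi_i=\zeta_i\}\big]=\mathbb E\big[p_\zeta(\xi)(\mathbf 1\{\xi_i=\zeta_i\}-1/d)\big].
$$
Summing over $i$ and $\zeta$ gives
$$
\sum_{i,\zeta}\mathbb E|p_\zeta(\xi)-p_\zeta(\xi^{(i)})|\ge(a-1/d)\,k\,a\ge\frac{a^2k}2 .
$$

The ground sets $V_\xi$ and $V_{\xi^{(i)}}$ are connected by at most $Q$ deletions and $Q$ insertions. Their outputs can therefore be coupled at expected distance at most $2Q\kappa$. By (S.13), the left side above is at most $8Q\kappa/a$. Hence $\kappa\ge a^3k/(16Q)$, where $a$ and $Q$ depend only on $\alpha$. ∎
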